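# The Size of the Chi-Square Super-graph in Random Graphs with Scalar Gaussian Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arora, Sachan and Bhattacharya mine significant connected subgraphs by contracting edges that raise the chi-square value and then searching the resulting super-graph exhaustively. For continuous labels, they argue heuristically that about $4n\ln n$ edges on $n$ vertices make the super-graph small. In this paper, we determine its size for Erdős-Rényi graphs with $m\ge n$ edges and independent one-dimensional standard normal labels. When the edges are scanned in random order, $\Theta(n^2/m+\ln n)$ super-vertices remain with high probability. Thus, $\Theta(n/\ln n)$ remain at the proposed density, and the number is unbounded even for the complete graph. For $m=o(n^2)$, the best possible order leaves $\Theta(n^2/m)$. Consequently, among such graphs with $m\ge n\ln n$, exhaustive search becomes polynomial only when $m$ reaches the order $n^2/\ln n$.

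**Categories and Subject Descriptors**

H.2.8 [**Database Management**]: Database Applications—*Data Mining*

**Keywords**

Graph mining; Chi-square; Edge contraction; Random graphs; Coagulation

## 1. MOTIVATION

A connected region whose z-scores deviate jointly from zero can be an outlier even when none of its vertices is. To avoid examining all such regions, Arora et al. [2] merge neighboring groups of vertices whenever the union is more significant than both groups. The subsequent search can be exponential in the number of groups that remain, so this number governs the cost of the method.

For discrete labels, the groups are the components of equally labeled vertices, and connectivity thresholds predict their number. In [2], this reasoning is carried over to continuous labels. An edge between two fresh vertices is contracting with probability $1/4$, which suggests that $4n\ln n$ edges leave few groups [2, Conclusion 4]. The authors note that the argument is approximate, since merging changes the scores.

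We ask how many groups actually remain. The probability $1/4$ is correct, and Appendix A completes its proof in every dimension. However, it is only an average. A vertex with a z-score near zero can merge only with a group whose mean is also near zero, and such groups are scarce. The vertices therefore coalesce one magnitude at a time, each magnitude requiring a denser graph than the last.

Our main contribution is to make this picture rigorous for Erdős-Rényi graphs with one-dimensional normal labels and a random scanning order. About $n^2/m$ vertices are never merged, and about $\ln n$ groups of different magnitudes stay apart however many edges arrive. Up to constant factors, these account for the whole super-graph.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 contains the analysis, with the main results stated as Conclusions 1–3. Section 5 lists what remains open.

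## 2. PROBLEM STATEMENT

Each of $n$ vertices has an independent label $z_v\sim N(0,1)$. This is the null hypothesis of [2] in dimension one, the dimension of all its real continuous datasets. Sets $A,B$ always have sizes $a,b$. The *sum*, *mean* and *chi-square* value of $A$ are

$$S_A=\sum_{v\in A}z_v,\qquad \mu_A=S_A/a,\qquad X_A^2=a\mu_A^2 .$$

DEFINITION 1 (CONTRACTING PAIR). *Disjoint sets $A,B$ are* contracting *if $X^2_{A\cup B}>\max\{X_A^2,X_B^2\}$. A family of disjoint sets is* stable *if no two of its members are contracting.*

DEFINITION 2 (SUPER-GRAPH [2, Algorithm 2]). *Start with every vertex as its own* cluster *and scan each edge once. If its ends lie in two contracting clusters, merge them. The final clusters are the* super-vertices*, and two of them are adjacent if some edge joins them.*

PROBLEM 1. *Order all vertex pairs uniformly at random, independently of the labels, and let $G(n,m)$ consist of the first $m$ pairs. Find the number $N(m)$ of super-vertices when its edges are scanned in this order. More generally, find the least number attainable by any order.*

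We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$".

## 3. RELATED WORK

The closest work is [2], which introduced the contraction rule. The GARUDA system [3] later gave a faster implementation of significant subgraph mining. We know of no earlier rigorous estimate of the size of the super-graph for continuous labels. The identity behind Lemma 1 is the familiar formula for the merging cost of Ward [9].

The process resembles the cluster coagulation model of Norris [7], in which merging rates depend on the types of the clusters. Andreis et al. [1], extending Jeon [6], gave criteria for a giant cluster to form in that model by partitioning the types into cells. Our Lemma 7 combines this device with a concave moment estimate of the kind used by Escobedo et al. [5]. These works concern the appearance of giant clusters, whereas we must count the clusters left after about $\ln n$ successive appearances.

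In the frozen percolation model of Ráth [8], large clusters are removed and the remainder stays critical. That behavior suggested Lemma 8, although we use none of the results of [8].

## 4. ANALYSIS OF THE ALGORITHM

### 4.1 Outline of our Analysis

Vertices with very small labels survive by a first moment argument. The difficulty lies with the other vertices. A cluster of low mean can raise its mean by absorbing leftovers of high mean, after which it no longer absorbs vertices of its original magnitude. If this happened repeatedly, leftovers could accumulate at many magnitudes, or all large clusters could drift together.

Lemma 2 bounds this drift by the label sum of the leftovers. We then control that sum by induction over geometrically increasing densities.

### 4.2 Contracting Pairs

LEMMA 1. *Sets whose means have opposite signs are not contracting. If $0<\mu_A\le\mu_B$, then $A,B$ are contracting if and only if $X^2_{A\cup B}>X_B^2$, or equivalently,*

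$$\mu_B<\mu_A+\sqrt{\mu_A^2+X_A^2/b}. \tag{1}$$

*In particular:*

*(a) They are contracting if $\mu_B\le2\mu_A$ or $X_B^2\le X_A^2$.*

*(b) If they are contracting, then $\mu_{A\cup B}<2\mu_A$.*

*(c) If a singleton with label $z>0$ is contracting with any set $A$, then $\mu_A/3<z<3\sqrt a\,\mu_A$.*

PROOF. For opposite signs, $|S_A+S_B|\le\max\{|S_A|,|S_B|\}$ while the size grows. For $0<\mu_A\le\mu_B$, the inequality $X^2_{A\cup B}>X_A^2$ is automatic. Eq. (1) follows from

$$X_A^2+X_B^2-X^2_{A\cup B}=\frac{ab}{a+b}(\mu_B-\mu_A)^2 .$$

This gives (a). Applying Eq. (1) with the singleton in either role gives (c). For (b), Eq. (1) yields $\mu_{A\cup B}-\mu_A=\frac b{a+b}(\mu_B-\mu_A)<\sqrt{\frac b{a+b}}\,\mu_A$. □

The two signs therefore evolve separately, and by symmetry we study only the positive vertices. Since the rule is invariant under scaling, **we multiply all labels by $n$**. Let $V(y)$ be the set of vertices with labels in $(0,y]$.

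The next result limits the drift for all future times and every scanning order.

LEMMA 2. *Suppose a partition consists of a stable family $\mathcal L$ and further parts whose union is $D$. Every set $A$ formed from the parts by successively merging contracting pairs satisfies*

$$|A\cap D|\,\mu_A\le2S_{A\cap D}. \tag{2}$$

*Hence, after any such merges, at least half of $D$ lies in parts of mean at most $4\mu_D$.*

PROOF. We first show that the union of a stable family $A_1,\dots,A_j$, listed by increasing mean, has chi-square value at most $X^2_{A_j}$. By Lemma 1, both the chi-square value and the mean of $A_1\cup A_2$ are at most those of $A_2$. The right side of Eq. (1) increases with $\mu_A$ and $X_A^2$. Thus, $A_1\cup A_2,A_3,\dots,A_j$ is again stable, and the claim follows by induction.

Eq. (2) is trivial if $A\subseteq D$. Otherwise, $U=A\setminus D$ is a union of members of $\mathcal L$. Merges increase the chi-square value, so the claim gives $X_A^2\ge X_U^2$. With $\theta=\mu_A$, we have $X_A^2=2\theta S_A-\theta^2a$ and $X_U^2\ge2\theta S_U-\theta^2|U|$. Subtracting,

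$$0\le2\theta S_{A\cap D}-\theta^2|A\cap D|,$$

which is Eq. (2). Summing Eq. (2) over the resulting parts and using Markov's inequality proves the last statement. □

### 4.3 The Random Graph and its Labels

We scan each pair at an independent exponential time of rate 1, and let $G_t$ be the graph scanned by time $t$. Two contracting clusters then merge at a rate equal to the number of unscanned pairs between them.

Fix $\delta=2^{-20}$ and any $\omega\to\infty$ with $\omega\le\sqrt{\ln n}$. A number is *dyadic* if it is an integer power of 2. The *band* of $x$ is $V(x)\setminus V(x/2)$.

LEMMA 3. *The following hold w.h.p.*

*(P1) All labels are at most $n\ln n$ and their sum is at most $n^2$. Every set of $u\ge2\omega$ vertices has mean at least $u/4$. Hence, for $y\ge\omega$, the clusters of mean at most $y$ hold at most $4y$ vertices.*

*(P2) For every dyadic $x\in[\omega,n]$, the band of $x$ has at least $x/10$ vertices. Every sequence of contractions along edges of $G_{\delta/x}$ leaves at least $x/20$ of them as singletons.*

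*(P3) For every dyadic $r\ge\ln n$, every $v\in V(r^3)$ and every $y\ge r$, at most $yr^{-0.9}$ pairs between $v$ and $V(y)$ are scanned by time $r^{-0.95}$.*

*(P4) For every $m\ge n$, the $m$-th pair is scanned after time $m/(4n^2)$. If $m\le n^2/16$, it is scanned by time $16m/n^2$.*

PROOF. The expected size of $V(y)$ is at most $0.4y$, and that of the band of $x\le n$ is at least $0.12x$. Chernoff bounds, summed over dyadic values, give the band sizes and $|V(y)|\le y$ for all $y\ge\omega$. So at least half of the labels in a set of size $u\ge2\omega$ exceed $u/2$. The bounds on the maximum and the sum are standard, and (P1) follows.

For (P3) with dyadic $y$, the count is binomial with mean at most $yr^{-0.95}$. It exceeds $yr^{-0.9}/2$ with probability at most $\exp(-yr^{-0.9}/2)$. We sum over $v,y,r$ and round other values of $y$ upward. For (P4), Chernoff bounds show that $G_t$ has between $n^2t/8$ and $n^2t$ edges for all dyadic $t\in[1/(4n),1]$.

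It remains to count the singletons. Put $t=\delta/x$, and suppose at least $x/20$ vertices of $V(x)$ are merged. For each of them, take the cluster created by its first merge, which has mean below $2x$ by Lemma 1(b). These clusters are nested or disjoint. Their union therefore has some size $u\ge x/20$, has mean below $2x$, and is spanned by a forest of $G_t$ with at most $u/2$ trees.

A label has density at most $1/n$. So $u$ given labels are positive with sum below $2xu$ with probability at most $n^{-u}(2xu)^u/u!$. There are at most $\binom uj u^{u-j}$ forests with $j$ trees. The expected number of such sets is thus at most

$$\frac{(2xu)^u}{(u!)^2}\sum_{j\le u/2}\binom uj(ut)^{u-j}\le\Big(4e^2\max\{x\sqrt{t/u},\,xt\}\Big)^u\le\big(4e^2\sqrt{20\delta}\big)^u\le e^{-u}.$$

Summing over $u\ge x/20$ and dyadic $x\ge\omega$ proves (P2). □

We also need a standard comparison between merges and their rates.

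LEMMA 4. *During a fixed time interval, give each possible merge a weight in $[0,\beta]$ determined by the labels and the past. Let $Y$ be the total weight of the merges that occur. Let $I$ be the time integral of the* weighted rate*, the sum of weight times rate over all possible merges. Then, with probability at least $1-2\exp(-r^{0.001})$,*

$$I/2-\beta r^{0.001}\le Y\le2I+\beta r^{0.001}.$$

PROOF. For $s\in[0,1]$, we have $e^s-1\le2s$ and $1-e^{-s}\ge s/2$. Hence, as the interval grows, $e^{(Y-2I)/\beta}$ and $e^{(I/2-Y)/\beta}$ are supermartingales. Apply Markov's inequality. □

### 4.4 Scales

Let $J$ be a sufficiently large integer constant, and put $R=2^{4J+1}$ and $\Lambda=R^3$. Until the end of Section 4.5, $c,C$ denote positive constants **independent of $J$**, whereas $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $J$ fixed.

Let $r_0$ be the largest dyadic number not exceeding $n$. The *scales* are those numbers $r_0,r_0/R,r_0/R^2,\dots$ that are at least $\ln n$. We use Lemma 4 only $O(1)$ times at each scale $r$, so all its applications succeed w.h.p. We assume this and (P1)–(P4) from now on.

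At scale $r$, a cluster is *small* if its size is below $r^{0.9}$ and *large* otherwise. A large cluster is *huge* if its size is at least $r^{0.99}$. Let $M_t$ and $W_t$ be the total size and the total label sum of the small clusters at time $t$. Neither increases with time, and neither does the largest mean of a small cluster.

DEFINITION 3 (GOOD SCALE). *A scale $r$ is* good *if, at some time $\tau\le1/r$, the large clusters are stable, $W_\tau\le\Lambda r^2$, and every small cluster has mean at most $r^{1.01}$.*

Fix a good scale $r$, and let $D$ be the union of the small clusters at time $\tau$. By (P1), and by (P2) with $x=\delta r$,

$$\delta r/20\le|D|\le2\sqrt\Lambda\,r. \tag{3}$$

After time $\tau$, every small cluster lies in $D$ and has sum at most $r^{1.91}$.

LEMMA 5. *At every time after $\tau$, at least $\delta r/40$ vertices lie in clusters of mean at most $80\Lambda r/\delta$.*

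PROOF. Apply Lemma 2 with Eq. (3) and $S_D\le\Lambda r^2$. □

Put $t_i=2^i/r$ and $T=t_{4J}$, so that the next scale is $r'=r/R=1/(2T)$. We call $[t_i,t_{i+1}]$ *step $i$*. A time is *calm* if the clusters of size at least $r^{0.8}$ are stable.

LEMMA 6. *The following hold during $[t_0,2T]$.*

*(a) A huge cluster $A$ and a small cluster $B$ with $\mu_A\le\mu_B$ merge at rate at least $a/4$.*

*(b) The times that are not calm have total length $o(1/r)$.*

*(c) At a calm time, the clusters of mean at most $r^2$ that are large but not huge hold $o(r)$ vertices.*

PROOF. Suppose $a\ge r^{0.8}$ and $\mu_A\le2r^{1.01}$. At least half of $A$ lies in $V(4r^{1.01})$. By (P3), each vertex of $V(r^3)\setminus A$ therefore has at least

$$a/2-4r^{0.11}\ge a/4 \tag{4}$$

unscanned pairs into $A$.

(a) By (P1), $X_A^2\ge a^3/16>r^{2.92}\ge X_B^2$. So the pair is contracting, and Eq. (4) applies.

(b) Let $A,B$ be contracting clusters of size at least $r^{0.8}$, with $\mu_A\le\mu_B$. Their union meets $D$, because the large clusters at time $\tau$ admit no merge among themselves. By Eq. (2), its mean is at most $2r^{1.01}$, and by (P1) its sum is at most $r^3$. By Eq. (4), the pair merges at rate at least $r^{1.6}/4$.

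To count such merges, consider the number of clusters of size at least $r^{0.8}$ and sum at most $r^3$. Add $r^{-0.8}$ times the number of vertices in clusters of size below $r^{0.8}$. This quantity never increases, and each such merge lowers it by at least 1. At time $\tau$ it is $O(r^{0.2})$, by Eq. (3) and because the large clusters have means at least 1 that differ by factors above 2. Lemma 4 with unit weights now bounds the non-calm time by $O(r^{-1.4})$.

(c) By the same spacing of the means, there are $O(\ln r)$ such clusters. Each has size below $r^{0.99}$. □

### 4.5 Passing to the Next Scale

Divide the means in $(r/R,R^4r]$ into at most $25J$ *cells* $(2^j,2^{j+1}]$. In each cell, set aside one largest small cluster, if there is any, and call its other small clusters *ordinary*. By (P1) and $W_t\le\Lambda r^2$, the small clusters that are not ordinary hold at most

$$4r/R+r/R+25Jr^{0.9}\le3/T \tag{5}$$

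vertices. Let $e_j$ be the sum of $a^{9/8}$ over the ordinary clusters of cell $j$, and put

$$E=\sum_je_j,\qquad F=\sum_je_j^2,\qquad q_i=t_iM_{t_i}.$$

We first bound the mass of the small clusters from above.

LEMMA 7. *There is a constant $C_1$, independent of $J$, with $q_i\le C_1J$ for $J\le i\le4J$. Over each step $i$ with $J\le i<4J$,*

$$\int E\,dt\le CJ,\qquad\int\sqrt F\,dt\le C\sqrt J. \tag{6}$$

PROOF. Let $d_s$ be the total size of the ordinary clusters in cell $j$ that have size at least $4^s$. By the Cauchy-Schwarz inequality,

$$e_j^2\le\Big(\sum_{s\ge0}2^{(s+1)/4}d_s\Big)^2\le C\sum_{s\ge0}2^sd_s^2\le C\sum_{A,B}ab\sqrt{\min\{a,b\}}.$$

The last sum is over ordered pairs of ordinary clusters in the cell. A term with $A=B$ is at most the term pairing $A$ with the cluster set aside. So the bound also holds, with a larger $C$, for the sum over pairs of distinct small clusters in the cell. All these pairs are contracting by Lemma 1(a).

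Let $P\le M_t$ be the sum of $\sqrt a$ over all small clusters. It never increases, and merging two small clusters lowers it by at least $\frac12\sqrt{\min\{a,b\}}$.

Only $O(r^{1.4})$ pairs inside $D$ are scanned by time $T$. Indeed, (P3) bounds those with an end in $V(r^{1.3})$, and $D$ has only $O(r^{0.7})$ other vertices. Hence, $P$ decreases at a weighted rate of at least $cF-O(r^{1.85})$. Lemma 4 with $\beta=2r^{0.45}$ gives, over each step $0\le i<4J$,

$$\int F\,dt\le C(q_i+1)/t_i .$$

Since $E\le\sqrt{25JF}$, the Cauchy-Schwarz inequality yields

$$\int\sqrt F\,dt\le C\sqrt{q_i+1},\qquad\int E\,dt\le C\sqrt{J(q_i+1)}. \tag{7}$$

By Eq. (5), $M_t\le E+3/T$, so $q_{i+1}\le2\int E\,dt+6$. Thus, for a suitable constant $C_0\ge1$, the numbers $u_i=(q_i+1)/(C_0J)$ satisfy $u_{i+1}\le\sqrt{u_i}$. Eq. (3) gives $u_0\le2^{10J}$, so $u_i\le2$ for $i\ge J$. Eq. (7) now gives Eq. (6). □

Our target is $W_T\le\Lambda r'^2=Rr^2$. The next lemma shows that if the target is missed, the bound on $q_i$ is frequently tight.

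LEMMA 8. *There is a constant $c_1>0$, independent of $J$, such that if $W_T>Rr^2$, then $q_i\ge c_1J$ for at least $cJ$ indices $i\in[J,4J)$.*

PROOF. We first show that huge clusters of low mean are rarely present. Let $K_t$ be the total size of the huge clusters of mean at most $3r$. Consider the following sum over all clusters:

$$\Psi=\sum_A\max\{4ra-S_A,\,0\}.$$

It never increases, and $\Psi\le64r^2$ by (P1).

Also by (P1), the small clusters of mean above $8r$ have total sum at least $W_T-256r^2\ge Rr^2/2$ until time $T$. Merging such a cluster $B$ with a cluster $A$ counted in $K_t$ lowers $\Psi$ by

$$\min\{4ra-S_A,\;S_B-4rb\}\ge\min\{r^{1.99},S_B/2\}=S_B/2 .$$

Give this merge the weight $S_B/2$. By Lemma 6(a), the weighted rate is at least $K_tRr^2/16$. Lemma 4 then gives

$$\int_{t_0}^TK_t\,dt\le C/R\le1. \tag{8}$$

We next show that many singletons must nevertheless be absorbed. For $1\le j\le J$, let $\sigma_j$ count the singletons in the band of $x_j=\delta2^{-j}/t_J$. Let $h_j$ be the total size of the clusters $A$ with

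$$\mu_A/3<x_j<6\sqrt a\,\mu_A. \tag{9}$$

By Lemma 1(c), merges involving these singletons occur at rate at most $\sigma_jh_j$.

Weight each merge by the decrease it causes in $\ln(\sigma_j+1/T)$. A merge removes at most two singletons, so its weight is at most $4/(\sigma_j+1/T)\le4T$. The weighted rate is therefore at most $4h_j$. At time $t_J$, (P2) gives $\sigma_j\ge x_j/20$. At time $T$, Lemma 7 gives $\sigma_j\le C_1J/T$. For large $J$, the total weight over $[t_J,T]$ is thus at least

$$\ln\frac{\delta\,4^J}{20(C_1J+1)}\ge J+1 .$$

By Lemma 4, $\int_{t_J}^Th_j\,dt\ge J/8$ for every $j$.

Finally, we identify the clusters responsible. Every cluster satisfying Eq. (9) has mean below $3r$. Among clusters of such mean, the time integral of the total size is:

- at most 1 for the huge ones, by Eq. (8);
- $o(1)$ for the other large ones, by Lemma 6(b,c) and (P1);
- at most 3 for the small ones that are not ordinary, by Eq. (5).

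Together they contribute at most $5J$ to $\sum_j\int h_j\,dt$. An ordinary cluster satisfies Eq. (9) for at most $1+\log_2(18\sqrt a)\le Ca^{1/16}$ values of $j$. The sum of $a^{17/16}$ over ordinary clusters is at most $\sqrt{M_tE}$. Using Eq. (6) and the Cauchy-Schwarz inequality in each step,

$$\frac{J^2}8-5J\le C\int_{t_J}^T\sqrt{M_tE}\,dt\le C\sum_{i=J}^{4J-1}\sqrt{q_iJ}.$$

Hence, $\sum_i\sqrt{q_i}\ge cJ^{3/2}$. This sum has $3J$ terms, each at most $\sqrt{C_1J}$, and the lemma follows. □

Call these indices *rich*. Fix an integer $\ell\ge1$, independent of $J$, with $2^\ell\ge8C_1/c_1$. At a rich index there is too much mass for the available label sum to lift, and this mass goes on to absorb the clusters above it.

LEMMA 9. *If $W_T>Rr^2$ and $i<4J-\ell$ is rich, then $W_{t_{i+\ell+1}}\le CW_{t_{i-1}}/\sqrt J$.*

PROOF. Put $w=W_{t_{i-1}}>r^2$ and $y=4wt_i/(c_1J)=O(r)$. Apply Lemma 2 at a calm time in step $i-1$, with the large clusters as the stable family. At that time, the small clusters have total size at least $c_1J/t_i$ and total sum at most $w$. So, from then on, at least $c_1J/(2t_i)$ vertices lie in clusters of mean at most $y$.

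During step $i+\ell$, the small clusters hold at most $c_1J/(8t_i)$ vertices, by Lemma 7. By Lemma 6(c), at its calm times the huge clusters of mean at most $y$ hold at least $c_1J/(4t_i)$ vertices.

Write $W_t=W^++W^-$, where $W^+$ comes from the clusters of mean above $y$. The integrals below run over the calm times of step $i+\ell$, which have total length at least $t_i$.

Weight each merge by the decrease it causes in $W_t$. By Lemma 6(a), the weighted rate at those times is at least $c_1JW^+/(16t_i)$. The total weight in the step is at most $w$. Lemma 4 with $\beta=2r^{1.91}$ gives

$$\int W^+dt\le Cwt_i/J .$$

Summing geometrically over the cells and using Eq. (5), we have $W^-\le4y\sqrt F+3y/T$. By Eq. (6),

$$\int W^-dt\le Cy\sqrt J\le Cwt_i/\sqrt J .$$

Since $W_t$ never increases, adding the two bounds proves the lemma. □

LEMMA 10. *Every scale is good.*

PROOF. By (P1), $r_0$ is good with $\tau=0$. Suppose that $r$ and all earlier scales are good.

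Assume $W_T>Rr^2$. By Lemma 8, we can choose at least $cJ$ rich indices whose intervals $[t_{i-1},t_{i+\ell+1}]$ are disjoint and lie in $[t_0,T]$. Lemma 9 gives

$$W_T\le(C/\sqrt J)^{cJ}\Lambda r^2 .$$

For large $J$, the factor $(C/\sqrt J)^{cJ}$ is below $R^{-2}=2^{-8J-2}$, a contradiction. Hence, $W_T\le\Lambda r'^2$.

Next, let $Z$ count the small clusters of mean above $r'^{1.01}$. It never increases, and we claim that $Z=0$ at time $T$. If $r^{1.005}>r_0$, this holds because $r'^{1.01}>n\ln n$.

Otherwise, apply Lemma 5 to an earlier scale in $[r^{1.005},Rr^{1.005}]$. It supplies $\Omega(r^{1.005})$ vertices in clusters of mean $O(r^{1.005})$, which is below $r'^{1.01}$. At calm times, all but $O(r)$ of these vertices lie in huge clusters. By Lemma 6(a), each of the $Z$ clusters is then absorbed by a huge cluster at rate at least $r^{1.004}$.

Give each such absorption the weight $1/Z$, so that the total weight is $O(\ln r)$. If $Z$ stayed positive throughout $[t_0,T]$, the integral of the weighted rate would be at least $r^{0.004}$. This contradicts Lemma 4 and proves the claim.

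Since $r^{0.8}\le r'^{0.9}\le r^{0.9}$, any calm time in $[T,2T]$ now shows that $r'$ is good. □

### 4.6 Size of the Super-graph

With $J$ fixed, all the constants are absolute. This leads to our main result.

CONCLUSION 1. *For independent one-dimensional standard normal labels and a uniformly random scanning order, there are constants $c,C>0$ such that w.h.p., simultaneously for all $n\le m\le\binom n2$,*

$$c\left(\frac{n^2}m+\ln n\right)\le N(m)\le C\left(\frac{n^2}m+\ln n\right).$$

PROOF. For the upper bound, take the smallest scale $r\ge4n^2/m$. If there is none, $N(m)\le n$ suffices. Otherwise, $r=O(n^2/m+\ln n)$, and by (P4) the time $\tau$ of this scale precedes the $m$-th pair. At that time, there are $O(r)$ small clusters by Eq. (3). The large clusters are stable with means in $[1,n\ln n]$, so there are $O(\ln n)$ of them. The same holds for the negative labels, and the number of clusters never increases.

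For the lower bound, first let $m\le n^2/\ln n$. Apply (P2) and (P4) with the largest dyadic $x\le\delta n^2/(16m)$. This gives $\Omega(n^2/m)$ singletons.

It remains to find $\Omega(\ln n)$ clusters after all pairs have been scanned. Fix a scale $r$. By Lemma 5 and (P1), the union of the final clusters of mean at most $80\Lambda r/\delta$ has mean at least $\delta r/160$. So some final cluster has its mean in

$$[\delta r/160,\;80\Lambda r/\delta].$$

There are $\Omega(\ln n)$ scales, and each number lies in $O(1)$ of these intervals. □

A better scanning order can remove the logarithmic term, but not the other one.

CONCLUSION 2. *For the same labels and $n\le m=o(n^2)$, w.h.p. the least number of super-vertices of $G(n,m)$ over all scanning orders is $\Theta(n^2/m)$. The order may depend on the graph and the labels, and the lower bound holds even if edges may be scanned repeatedly.*

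PROOF. Choose $\omega=o(n^2/m)$. The lower bound follows from (P2) and (P4) as above.

For the upper bound, work with $G_t$ for $t=m/(4n^2)$, which is contained in $G(n,m)$ by (P4). Its edge probability is $p=\Theta(m/n^2)$. Take a dyadic $x\in[100/p,200/p)$. We may assume $x\le n$, since otherwise $n=O(1/p)$. The band of $x$ has at least $10/p$ vertices, so w.h.p. it has a component containing at least half of them [4]. Scan a spanning tree of this component. By Lemma 1(a), it becomes one cluster $A$ with $a\ge x/20$.

Now take the vertices with labels above $x$ in increasing order. For each, scan one edge to $A$ if there is one. Group these vertices into rounds $y=x,2x,\dots,r_0$. Round $y$ takes the labels in $(y,2y]$, except that the last round takes all remaining labels. Each round has $O(y)$ vertices.

Suppose a round begins with $a\ge y/20$. Then $X_A^2\ge a^3/16$ exceeds the square of every label in the round, so every scanned edge is contracted. The vertices of the round independently lack an edge to the starting set $A$, each with probability at most $e^{-py/20}\le e^{-5}$. Except with probability $e^{-\Omega(y)}$, any next round therefore begins with $a\ge2y/20$.

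These failure probabilities sum to $o(1)$. By a Chernoff bound, w.h.p. the number of missed vertices is $O(\sum_yye^{-py/20})=O(1/p)$. Also, $|V(x)|=O(1/p)$. Treat the negative labels likewise and scan all remaining edges last. □

### 4.7 Time Complexity of the Search

The naïve search examines every connected set of super-vertices. We can now locate the density at which it becomes polynomial.

CONCLUSION 3. *Take the same labels on $G(n,m)$ with $m\ge n\ln n$. If $m=\Omega(n^2/\ln n)$ and the order is random, w.h.p. there are $n^{O(1)}$ connected sets of super-vertices. If $m=o(n^2/\ln n)$, w.h.p. every order gives $2^{\Omega(n^2/m)}$ such sets, which is superpolynomial.*

PROOF. The first statement follows from Conclusion 1. For the second, take $x=\Theta(n^2/m)$ as in its proof. The set $V(x)$ has $o(n)$ vertices and is independent of the graph, whose density is at least twice the connectivity threshold [4]. So w.h.p. the graph on all other vertices, of both signs, is connected and contains a neighbor of every vertex of $V(x)$.

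By (P2), every order leaves at least $x/20$ singleton super-vertices in $V(x)$. Deleting any subset of them leaves the super-graph connected. □

## 5. CONCLUSIONS AND FUTURE WORK

In this paper, we determined, up to constant factors, the size of the super-graph for Erdős-Rényi graphs with $m\ge n$ edges and one-dimensional normal labels. At $m=4n\ln n$, it has $\Theta(n/\ln n)$ vertices under both the random order and the best order. Thus, the additional reduction step that [2] provides for sparse graphs is asymptotically needed at much higher densities as well. Our constants are large, and the results make no numerical prediction for graphs of a given size.

We have not treated Barabási-Albert graphs or multi-dimensional labels. In higher dimensions, the mean of a union can be shorter than both original means, and our proofs of Lemma 2 and (P2) do not apply. It is also open whether $N(m)/\ln n$ converges for the complete graph.

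## APPENDIX

### A. PROBABILITY OF A CONTRACTING EDGE

The following statement is Lemma 7 of [2], where it is proved for $k=1$ and argued informally for $k>1$.

LEMMA 11. *Let two groups of sizes $a,b$ have independent standard normal z-scores $Z_1,Z_2\in\mathbb R^k$, and let the chi-square value be the squared norm of the z-score. For every $k\ge1$, the groups are contracting with probability $1/4$.*

PROOF. Write

$$Q(\theta)=\|Z_1\cos\theta+Z_2\sin\theta\|^2=\alpha+\gamma\cos2(\theta-\phi),$$

where $\gamma>0$ almost surely. A rotation of the pair $(Z_1,Z_2)$ preserves its distribution and shifts $\phi$. So $\phi$ is uniform modulo $\pi$.

The two groups have chi-square values $Q(0)$ and $Q(\pi/2)$. Their union has value $Q(\theta)$, where $\theta=\arctan\sqrt{b/a}$. The groups are contracting exactly when $\phi$ is closer, modulo $\pi$, to $\theta$ than to $0$ and $\pi/2$. This means $\phi\in(\theta/2,\theta/2+\pi/4)$, which has probability $1/4$. □
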